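# How Many Stimuli? Bounds on Schematic Reasoning about (In)attentive Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the logic of propositional attention of Belardinelli and Bolander (2023), a conjunction of literals is revealed and each agent learns the part she attends to. The logic is set up for a fixed finite set of atoms. We ask how far it can be made independent of the number of revealed literals. A *scheme* is a formula without attention atoms in which one letter stands for the revealed conjunction, and a *law* is a scheme all of whose instances are valid.

On arbitrary Kripke models, one instance with quadratically many literals decides whether a scheme is a law. On S5 models where agents know what they attend to, the laws are not recursively enumerable, already for two agents, one dynamic modality and belief depth seven. They therefore have no effective axiomatization, and the attention capacity needed in counterexamples has no computable bound.

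For schemes that mention the revealed conjunction only in one outermost dynamic modality, we determine the worst-case capacity needed on S5 models up to a logarithmic factor. For length $s$, $O(s^3)$ literals suffice and $\Omega(s^3/\log s)$ can be necessary. The S5 laws of this form are coNEXPTIME-complete.

**Keywords:** Dynamic Epistemic Logic; Attention; Attention Capacity; Schematic Validity; Cover-Free Families

## 1 Introduction

An observer of a busy scene takes in some of its features and misses others. Someone who reasons about her, such as an assisting robot, can rarely list all those features. It needs principles that hold however many stimuli the scene contains.

Dynamic epistemic logic (DEL) has two basic models of attention. In that of Bolander et al. [5], an agent receives all of an announcement or none of it. The number of stimuli is then irrelevant, since an announced conjunction behaves like a single fresh atom. Belardinelli and Bolander [2] make attention selective: when a conjunction $\varphi$ of literals is revealed, each agent receives a subset of them. Their event models $\mathcal F(\varphi)$ are described by two edge principles that read the same for every $\varphi$. Their reduction axiom for belief, however, has a case for every subset of the literals. They also suggest bounding the number of atoms an agent can attend to, her *attention capacity*.

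This invites two improvements. One is a calculus as uniform as the edge principles, deriving exactly the laws that hold for all $\varphi$. The other is a bound on the number of stimuli, or on the capacity, beyond which a proposed law need not be tested. We determine how far these are possible for schemes with one letter for $\varphi$ and no attention atoms.

If the initial Kripke model is arbitrary, both are possible (Section 3). But an arbitrary model may contain false beliefs before anything is revealed. To isolate the errors caused by inattention, one starts from an S5 model. Our first main result is that on S5 models with attention introspection, neither improvement is possible, even for two agents and belief depth seven (Section 5).

Our second main result concerns schemes $[\mathcal F(\Phi)]\psi$ where $\psi$ does not mention the revelation $\Phi$. On S5 models, with or without attention introspection, a counterexample to such a scheme of length $s$ can be compressed to $O(s^3)$ stimuli. Some schemes require one agent to attend to $\Omega(s^3/\log s)$ stimuli (Section 6). The laws of this form are coNEXPTIME-complete (Section 7).

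The lower bounds share one mechanism. When Ann takes Bob's perspective, she sets aside the stimuli he missed. What has been set aside after several such steps does not depend on their order, so different branches of a formula constrain the same situation.

## 2 Propositional Attention

### 2.1 Kripke Models and Dynamics

Fix a finite set of agents containing $a$ and $b$. Propositional atoms come from an infinite supply, and each model uses finitely many. For an agent $i$ and a propositional atom $p$, the *attention atom* $\mathsf h_ip$ says that $i$ attends to $p$. We write $B_i$ for belief and $\hat B_i$ for $\neg B_i\neg$. Kripke models $\mathcal M=(W,R,V)$ are finite, as in [2], and product update is standard [7].

We use three classes of initial models:

- $\mathsf K$ contains all models.
- $\mathsf{S5}$ contains those in which each $R_i$ is an equivalence relation.
- $\mathsf{S5I}$ contains the $\mathsf{S5}$ models with *attention introspection* [5]: if $wR_iv$, then $w$ and $v$ agree on every $\mathsf h_ip$.

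Updated models need not remain in the class.

**Definition 2.1 (Event Model $\mathcal F(\varphi)$, [2]).** A *revelation* is a conjunction $\varphi=\ell(p_1)\wedge\dots\wedge\ell(p_n)$ of literals over distinct propositional atoms, called its *stimuli*. Their set is $At(\varphi)$. The events of $\mathcal F(\varphi)$ are the conjunctions
$$\bigwedge_{p\in S}\ell(p)\wedge\bigwedge_i\Big(\bigwedge_{p\in X_i}\mathsf h_ip\wedge\bigwedge_{p\in S\setminus X_i}\neg\mathsf h_ip\Big),\qquad X_i\subseteq S\subseteq At(\varphi).$$
Each event is its own precondition, and those with $S=At(\varphi)$ are designated. There is an $i$-edge from $e$ to $f$ iff every stimulus $p$ satisfies:

- *Attentiveness:* if $e$ contains $\mathsf h_ip$, then $f$ contains $\mathsf h_ip$ and $\ell(p)$.
- *Inertia:* if $e$ does not contain $\mathsf h_ip$, then $f$ does not contain $\ell(p)$.

Given $\mathcal M$ and $\varphi$, let $P(w)$ be the set of stimuli $p$ with $\ell(p)$ true at $w$. Let $H_i(w)$ be the set of stimuli $p$ with $\mathsf h_ip$ true at $w$. Part (1) of the next lemma is the description of the update found in [3].

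**Lemma 2.2.**

1. The worlds of $\mathcal M\otimes\mathcal F(\varphi)$ can be identified with the pairs $(w,S)$, $S\subseteq P(w)$. There is an $i$-edge from $(w,S)$ to $(v,T)$ iff
$$wR_iv\quad\text{and}\quad T=S\cap H_i(w)\subseteq P(v)\cap H_i(v).$$
The update is applicable at $w$ iff $w\vDash\varphi$, and its actual world is then $(w,At(\varphi))$.
2. The world $(w,\emptyset)$ is bisimilar to $w$. Moreover, $(w,S)\vDash[\mathcal F(\varphi)]\chi$ iff $w\nvDash\varphi$ or $(w,At(\varphi))\vDash\chi$.

*Proof.* (1) An event with stimulus set $S$ is true at $w$ iff $S\subseteq P(w)$ and $X_i=S\cap H_i(w)$ for all $i$. Attentiveness says that $S\cap H_i(w)\subseteq T\cap H_i(v)$, and Inertia says that $T\subseteq S\cap H_i(w)$.

(2) The first claim is immediate from (1). Also by (1), the map $((w,S),S')\mapsto(w,S\cup S')$ is a bisimulation from the twice updated model to the once updated model. This gives the second claim. ∎

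### 2.2 Schemes

**Definition 2.3 (Schemes and Laws).** With $p$ a propositional atom and $\Phi$ a fixed letter, *schemes* are given by
$$\sigma::=\top\mid p\mid\Phi\mid\neg\sigma\mid\sigma\wedge\sigma\mid B_i\sigma\mid[\mathcal F(\Phi)]\sigma .$$
The *instance* $\sigma(\varphi)$ has the revelation $\varphi$ in place of $\Phi$. A *realization* of $\sigma$ in a class is a triple $(\mathcal M,w,\varphi)$ with $\mathcal M$ in the class and $(\mathcal M,w)\vDash\sigma(\varphi)$. The scheme $\sigma$ is a *law* of the class if $\neg\sigma$ has no realization in it.

The *length* of a scheme is its number of symbols, each atom counting as one. Its *depth* is the nesting depth of belief operators. We write $\langle\Phi\rangle\psi$ for $\neg[\mathcal F(\Phi)]\neg\psi$. The schemes $\langle\Phi\rangle\psi$ and $[\mathcal F(\Phi)]\psi$ are *pure* if $\Phi$ does not occur in $\psi$.

**Example 2.4.** Consider the scheme
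$$\langle\Phi\rangle(B_ap\wedge\neg B_a\Phi)\to B_ap .$$
It says that if Ann does not end up believing what was revealed, then her belief in $p$ is not new. Every instance with one stimulus is valid, since she either receives that stimulus or receives nothing.

The gorilla scenario of [2] refutes the scheme with two stimuli. Let $p$ be the correct count of ball passes and $g$ the presence of a gorilla. Ann initially considers all four valuations possible and attends only to $p$. After $p\wedge g$ is revealed, she has learnt $p$ but does not believe $p\wedge g$.

## 3 Arbitrary Kripke Models

On $\mathsf K$, the number of stimuli matters only up to a point set by the depth.

**Proposition 3.1.** A scheme of depth $d$ is a law of $\mathsf K$ iff its instance for a conjunction of $1+d(d+1)/2$ fresh atoms is valid. Hence the laws of $\mathsf K$ are decidable.

*Proof.* Take a realization of a scheme $\sigma$ of depth $d$. By unravelling, assume that the model is a tree of height at most $d$, rooted at the actual world.

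Consider a path $v_0,\dots,v_{t+1}$ from the root, with edges labelled $i_0,\dots,i_t$. We evaluate $\sigma(\varphi)$ using Lemma 2.2. If no revelation has been made along the path, its last edge is present. If the latest revelation was made at $v_j$, $j\le t$, the last edge is present iff
$$\bigcap_{l=j}^{t}H_{i_l}(v_l)\subseteq P(v_{t+1})\cap H_{i_t}(v_{t+1}).$$
The left side grows with $j$. Let $\theta(v_{t+1})$ be the least $j$ for which the inclusion fails, or $\infty$ if there is none. The truth of $\sigma(\varphi)$ depends only on the tree, the valuation of the atoms of $\sigma$, the set of worlds satisfying $\varphi$, and $\theta$.

We reproduce these data with fresh stimuli $z$ and $z_{t,j}$, $0\le j\le t<d$. The atom $z$ is true exactly where $\varphi$ was, and nobody attends to it. Each $z_{t,j}$ is true everywhere. Nobody attends to $z_{t,j}$ at levels less than $j$, or at worlds $v$ of level $t+1$ with $\theta(v)=j$. Everybody attends to it elsewhere.

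After a revelation at $v_{j'}$, the edge into $v_{t+1}$ is now absent iff some stimulus is attended to at all of $v_{j'},\dots,v_t$ but not at $v_{t+1}$. Such a stimulus exists iff $\theta(v_{t+1})\le j'$, so $\theta$ is unchanged.

Applying this to the negation of the given scheme proves the equivalence. Validity of a single DEL formula is decidable [7]. ∎

## 4 Principles for Losing Stimuli

On S5 models, a chain of beliefs can return to a world it has already visited, with fewer stimuli left. We now set up notation for this.

### 4.1 States and Moves

Fix $\mathcal M\in\mathsf{S5}$ and a revelation $\varphi$ true at $w$. Put $Z=H_a(w)$. For $v\in R_a[w]$, define its *key* and its *drop* by
$$K(v)=Z\setminus(P(v)\cap H_a(v)),\qquad D(v)=Z\setminus H_b(v).$$
A *state* is a set $L\subseteq Z$, to be read as the stimuli lost so far. The world $v$ is *available* at $L$ if $K(v)\subseteq L$. In that case $(v\mid L)$ denotes the world $(v,Z\setminus L)$ of the updated model.

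Lemma 2.2 gives two facts:

- The $a$-successors of $(v\mid L)$ are the worlds $(u\mid L)$ with $u$ available at $L$. Those of the actual world are the worlds $(u\mid\emptyset)$ with $u$ available at $\emptyset$.
- Since $R_b$ is reflexive, $(v\mid L\cup D(v))$ is a $b$-successor of $(v\mid L)$.

A *state formula* is a Boolean combination of $\top$ and formulas beginning with $B_a$. Its truth at $(v\mid L)$ depends only on $L$, so we write $L\vDash\chi$. It holds at the actual world iff it holds at $\emptyset$.

A *flag* is a state formula $\hat B_aq$, where $q$ is an atom used for that flag alone. We reserve two more atoms, $r$ and $o$, and put $\mathit{ok}=\hat B_bo$. A *move* is a world of $R_a[w]$ satisfying $r$. For a formula $\alpha$ and a state formula $\chi$, define the state formulas
$$\Box_\alpha\chi=B_a\big((r\wedge\alpha)\to B_b(r\to\chi)\big),\qquad \Diamond_\alpha\chi=\hat B_a\big(r\wedge\alpha\wedge B_b(r\to\chi)\big).$$
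An *$\alpha$-move at $L$* is a move $v$ available at $L$ with $(v\mid L)\vDash\alpha$.

**Lemma 4.1.**

1. If $L\vDash\Box_\alpha\chi$, then $L\cup D(v)\vDash\chi$ for every $\alpha$-move $v$ at $L$.
2. If $L\vDash\Diamond_\alpha\chi$, then $L\cup D(v)\vDash\chi$ for some $\alpha$-move $v$ at $L$.
3. *(Persistence.)* Let $L\subseteq L'$. Worlds available at $L$ are available at $L'$, and flags true at $L$ are true at $L'$. If $(v\mid L)\vDash\mathit{ok}$, then $(v\mid L')\vDash\mathit{ok}$.

*Proof.* For (1) and (2), note that $(v\mid L\cup D(v))$ is a $b$-successor of $(v\mid L)$ and satisfies $r$. For (3), the inclusion in Lemma 2.2(1) remains true when $S$ shrinks. ∎

### 4.2 Stars

Our examples will be realized in models of one simple shape.

**Definition 4.2 (Star).** A *star* has a finite set $Z$ of fresh atoms, the revelation $\bigwedge Z$, and an actual world $w$. Its other worlds are of three kinds:

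- *moves* $v$, each with a chosen drop $D(v)\subseteq Z$, satisfying $r$ and some chosen labels;
- *markers*, each with a chosen key, satisfying the atom of one flag;
- *leaves*, each attached to one move and with a chosen key, satisfying $o$.

The moves and $w$ have empty key. An atom of $Z$ is false at a world iff it belongs to that world's key. Propositional atoms not mentioned so far are false.

For $a$, the moves, the markers and $w$ form one class. For $b$, each move forms a class with its leaves. All remaining classes are singletons. In the $b$-class of a move $v$, agent $b$ attends to all atoms except those of $D(v)$. In all other cases agents attend to everything.

A star belongs to $\mathsf{S5I}$, and on $R_a[w]$ the chosen keys and drops agree with those of Section 4.1. Each $b$-class contains at most one $r$-world, so in a star the converses of Lemma 4.1(1) and (2) also hold. A flag is true at $L$ iff one of its markers has its key contained in $L$. For a move $v$, we have $(v\mid L)\vDash\mathit{ok}$ iff some leaf of $v$ has its key contained in $L\cup D(v)$.

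## 5 Axiomatization

In general, a move whose existence is demanded at a state $L$ need not be available at smaller states. On $\mathsf{S5I}$ we can force it to be, by demanding that it satisfy $\Phi$. This allows a scheme of fixed depth to describe arbitrarily long cycles.

A *tile system* $\mathcal T$ is a finite set $T$ with relations $\mathit{Hor},\mathit{Ver}\subseteq T^2$. A *periodic tiling* is a map $\tau:\mathbb Z_m\times\mathbb Z_{m'}\to T$, for some $m,m'\ge1$, such that
$$(\tau(i,j),\tau(i+1,j))\in\mathit{Hor}\quad\text{and}\quad(\tau(i,j),\tau(i,j+1))\in\mathit{Ver}$$
for all $i,j$. Existence of a periodic tiling is $\Sigma^0_1$-complete, by the theorem of Gurevich and Koryakov [14]; see also [6].

For $\varepsilon,\delta\in\{0,1\}$, take atoms $x_\varepsilon,y_\delta$ and put $\alpha_\varepsilon=x_\varepsilon\wedge\Phi$ and $\beta_\delta=y_\delta\wedge\Phi$. Take flags $\mathit{right}_\varepsilon$, $\mathit{up}_\delta$ and $c_{\varepsilon,\delta,t}$ for $t\in T$. Let $\psi_{\mathcal T}$ be the conjunction, over all $\varepsilon,\delta$, of:

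- (T1) $\Diamond_{\alpha_0}\top\wedge\Diamond_{\beta_0}\top$
- (T2) $\Box_{\alpha_\varepsilon}\Diamond_{\alpha_{1-\varepsilon}}\mathit{right}_\varepsilon\ \wedge\ \Box_{\beta_\delta}\Diamond_{\beta_{1-\delta}}\mathit{up}_\delta$
- (T3) $\Box_{\alpha_\varepsilon}\Box_{\beta_\delta}\bigvee_{t\in T}c_{\varepsilon,\delta,t}$
- (T4) $\Box_{\alpha_\varepsilon}\Box_{\alpha_{1-\varepsilon}}\Box_{\beta_\delta}\bigwedge_{(t,t')\notin \mathit{Hor}}\neg(\mathit{right}_\varepsilon\wedge c_{\varepsilon,\delta,t}\wedge c_{1-\varepsilon,\delta,t'})$
- (T5) $\Box_{\alpha_\varepsilon}\Box_{\beta_\delta}\Box_{\beta_{1-\delta}}\bigwedge_{(t,t')\notin \mathit{Ver}}\neg(\mathit{up}_\delta\wedge c_{\varepsilon,\delta,t}\wedge c_{\varepsilon,1-\delta,t'})$

The scheme $\psi_{\mathcal T}$ has no dynamic modality and has depth at most seven.

**Lemma 5.1.** If $\langle\Phi\rangle\psi_{\mathcal T}$ has a realization in $\mathsf{S5I}$ with $|H_a(w)|=n$, then $\mathcal T$ has a periodic tiling with $m,m'\le2^{n+1}$. If $\mathcal T$ has a periodic tiling, then $\langle\Phi\rangle\psi_{\mathcal T}$ is realized in a star.

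*Proof.* Take a realization. By introspection, $H_a(v)=Z$ for all $v\in R_a[w]$. A move satisfying $\varphi$ therefore has empty key and is available at every state.

Let $\mathcal D_\varepsilon$ be the set of drops of the moves satisfying $x_\varepsilon\wedge\varphi$. By (T1), $\mathcal D_0\ne\emptyset$. By (T2), for each $A\in\mathcal D_\varepsilon$ there is $A^+\in\mathcal D_{1-\varepsilon}$ with $A\cup A^+\vDash\mathit{right}_\varepsilon$. There are at most $2^{n+1}$ pairs $(A,\varepsilon)$, so iteration leads to a cycle $(A_i)_{i\in\mathbb Z_m}$ of even length $m\le2^{n+1}$. Writing $\bar\imath$ for the parity of $i$, we can index it so that
$$A_i\in\mathcal D_{\bar\imath},\qquad A_i\cup A_{i+1}\vDash\mathit{right}_{\bar\imath}.$$
The moves satisfying $y_\delta\wedge\varphi$ likewise give a cycle $(A'_j)_{j\in\mathbb Z_{m'}}$ with $A'_j\cup A'_{j+1}\vDash\mathit{up}_{\bar\jmath}$.

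By (T3), choose $\tau(i,j)$ such that $A_i\cup A'_j\vDash c_{\bar\imath,\bar\jmath,\tau(i,j)}$. By persistence, the state $A_i\cup A_{i+1}\cup A'_j$ satisfies
$$\mathit{right}_{\bar\imath}\wedge c_{\bar\imath,\bar\jmath,\tau(i,j)}\wedge c_{1-\bar\imath,\bar\jmath,\tau(i+1,j)}.$$
So (T4) gives $(\tau(i,j),\tau(i+1,j))\in\mathit{Hor}$. The same argument with (T5) at $A_i\cup A'_j\cup A'_{j+1}$ gives the vertical condition.

Conversely, take a periodic tiling $\tau$. By doubling the periods, assume that $m$ and $m'$ are even. Form the star with stimuli $z_i$ ($i\in\mathbb Z_m$) and $z'_j$ ($j\in\mathbb Z_{m'}$) that has, for all $i,j$:

- a move labelled $x_{\bar\imath}$ with drop $\{z_i\}$, and a move labelled $y_{\bar\jmath}$ with drop $\{z'_j\}$;
- a marker for $\mathit{right}_{\bar\imath}$ with key $\{z_i,z_{i+1}\}$, and one for $\mathit{up}_{\bar\jmath}$ with key $\{z'_j,z'_{j+1}\}$;
- a marker for $c_{\bar\imath,\bar\jmath,\tau(i,j)}$ with key $\{z_i,z'_j\}$.

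All moves satisfy the revelation, and (T1)–(T3) hold by construction. A state reached in (T4) has the form $\{z_i,z_l,z'_j\}$, where $i,l,j$ have parities $\varepsilon,1-\varepsilon,\delta$. If the three flags hold there, then $l=i+1$, $t=\tau(i,j)$ and $t'=\tau(i+1,j)$, so $(t,t')\in\mathit{Hor}$. Thus (T4) holds, and (T5) is symmetric. ∎

**Theorem 5.2 (No Uniform Axiomatization).** The laws of $\mathsf{S5I}$ form a $\Pi^0_1$-complete set, so no effective calculus derives exactly these laws. Moreover, there is no computable $f$ such that every scheme of length $s$ that is not a law of $\mathsf{S5I}$ has an $\mathsf{S5I}$ counterexample with $|H_a(w)|\le f(s)$. Both claims hold already for two-agent schemes $[\mathcal F(\Phi)]\psi$ in which $\psi$ has no dynamic modality and has depth at most seven.

*Proof.* Realizations are finite and can be checked effectively, so the set of laws is $\Pi^0_1$. By Lemma 5.1, $[\mathcal F(\Phi)]\neg\psi_{\mathcal T}$ is a law iff $\mathcal T$ has no periodic tiling. By the same lemma, a computable $f$ would give a computable bound on the periods that need to be searched. Periodic tiling would then be decidable. ∎

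**Remark 5.3.** Introspection was used only to show that the relevant moves have empty key. Suppose that schemes may also use the abbreviation $\mathsf h_a$ of [2], which says that $a$ attends to all atoms. Adding $\mathsf h_a$ as a conjunct of $\alpha_\varepsilon$ and $\beta_\delta$ then has the same effect. For such schemes the theorem holds on $\mathsf{S5}$ as well.

## 6 Attention Capacity

We now turn to pure schemes, which say what agents believe after a revelation without referring to the revelation again. Here the capacity needed is polynomial, and we determine the exponent.

### 6.1 Cubically Many Stimuli Suffice

We first rebuild the model so that each witness is available only where it has to be. We then encode these availability conditions with few stimuli, using the standard random construction of superimposed codes [8, 10].

**Lemma 6.1 (Compression).** Let $\langle\Phi\rangle\psi$ be a pure scheme of length $s$ and depth at most $d$, where $d\geq 1$. If it is realized in $\mathsf{S5}$, then it is realized in $\mathsf{S5I}$ with $O(d^2(d+\log s))$ stimuli and $2^{O(d(d+\log s))}$ worlds.

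*Proof.* Let $(\mathcal M,w,\varphi)$ be a realization. Put $\psi$ in negation normal form, where it has at most $s$ subformulas. We consider only the at most $s$ agents occurring in $\psi$. The others will receive the identity relation.

*Step 1: nodes and cells.* We generate a possibly infinite structure. Each node $x$ has an image $\pi(x)\in W$ and a finite set $\kappa(x)$ of cells. Each cell $C$ belongs to an agent $i$ and has a *top* node $x$, and we put $H(C)=H_i(\pi(x))$. For a finite set $U$ of cells, let
$$S(U)=At(\varphi)\cap\bigcap_{C\in U}H(C).$$
Start with a root $x_0$, where $\pi(x_0)=w$ and $\kappa(x_0)=\emptyset$. Close under two rules.

- For each node $x$ and agent $i$, unless $x$ was created in an $i$-cell, create one $i$-cell with top $x$.
- Let $C$ be an $i$-cell with top $x$, let $U\ni C$ be a finite set of cells, and let $\chi$ be a subformula. Suppose that some $v\in R_i[\pi(x)]$ satisfies $S(U)\subseteq P(v)\cap H_i(v)$ and $(v,S(U))\vDash\chi$. Then create in $C$ one node $y=(C,U,\chi)$, with $\pi(y)$ such a $v$ and $\kappa(y)=U$.

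A cell consists of its top and the nodes created in it. So each node $x$ lies in exactly one $i$-cell $C_i(x)$, and the images of the nodes of an $i$-cell are $R_i$-equivalent.

A *configuration* is a pair $(x,U)$ with $U$ finite and $\kappa(x)\subseteq U$. There is an *$i$-step* from $(x,U)$ to a configuration $(y,U')$ if $y\in C_i(x)$ and $U'=U\cup\{C_i(x)\}$. Every configuration satisfies
$$S(U)\subseteq P(\pi(x)),\qquad S(U)\cap H_i(\pi(x))=S(U\cup\{C_i(x)\}).\tag{1}$$
The inclusion holds at the root because $w\vDash\varphi$, and elsewhere because $S(U)\subseteq S(\kappa(x))\subseteq P(\pi(x))$. The equation holds by definition if $x$ is the top of $C_i(x)$. Otherwise $x$ was created in that cell. Then $C_i(x)\in\kappa(x)\subseteq U$ and $S(U)\subseteq H_i(\pi(x))$, so both sides equal $S(U)$.

Applying (1) at both ends of a step, and using Lemma 2.2, we see that the map $(x,U)\mapsto(\pi(x),S(U))$ sends $i$-steps to $i$-edges of $\mathcal M\otimes\mathcal F(\varphi)$.

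*Step 2: counting.* A *walk* is a sequence of at most $d$ steps starting at $(x_0,\emptyset)$. Every set $U$ on a walk has at most $d$ elements. A step is determined by an agent and a target node. The target is the top of the relevant cell $C$ or a node $(C,U'',\chi)$ with $U''\subseteq U'$. Hence there are at most
$$N=\big(1+s(1+s2^d)\big)^d$$
walks. Let $W'$ be the set of nodes on walks, $\mathcal U$ the family of sets $U$ on walks, and $\mathcal C=\bigcup\mathcal U$. Each member of $\mathcal C$ is the cell used in the last step of some walk. So all three collections have size at most $N$.

*Step 3: coding.* Take a set $Z$ of $n=\lfloor2e(d+1)\ln N\rfloor+1$ fresh atoms. For $C\in\mathcal C$, form $D(C)\subseteq Z$ by including each atom with probability $1/(d+1)$, all choices being independent. Put $D(C)=\emptyset$ for other cells, and write $D(U)=\bigcup_{C\in U}D(C)$.

For $U\in\mathcal U$ and $C\in\mathcal C\setminus U$, a given atom lies in $D(C)\setminus D(U)$ with probability at least
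$$\frac1{d+1}\Big(1-\frac1{d+1}\Big)^d\ge\frac1{e(d+1)}.$$
The probability that $D(C)\subseteq D(U)$ for some such pair is therefore at most $N^2\exp(-n/(e(d+1)))<1$. Fix a choice for which this never happens. Since $\kappa(y)\subseteq\mathcal C$ for $y\in W'$, we obtain
$$D(\kappa(y))\subseteq D(U)\iff\kappa(y)\subseteq U\qquad(y\in W',\ U\in\mathcal U).\tag{2}$$

*Step 4: the new model.* Let $\mathcal M'$ have worlds $W'$, two of them being $i$-related iff they share their $i$-cell. At $x$, the atoms of $\psi$ are valued as at $\pi(x)$, and the false atoms of $Z$ are those of $D(\kappa(x))$. Agent $i$ attends at $x$ exactly to $Z\setminus D(C_i(x))$. Then $\mathcal M'\in\mathsf{S5I}$, and $\varphi'=\bigwedge Z$ holds at $x_0$.

For $(x,U)$ on a walk, let $[x,U]$ be the world $(x,Z\setminus D(U))$ of $\mathcal M'\otimes\mathcal F(\varphi')$. Suppose that $(x,U)$ ends a walk of length less than $d$, and put $U'=U\cup\{C_i(x)\}$. Then $U'\in\mathcal U$, because there is a step to $(x,U')$. By Lemma 2.2 and (2), the $i$-successors of $[x,U]$ are exactly the worlds $[y,U']$ for which there is an $i$-step from $(x,U)$ to $(y,U')$.

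We show by induction on subformulas $\chi$ that, whenever $(x,U)$ ends a walk of length at most $d-\operatorname{depth}(\chi)$,
$$(\pi(x),S(U))\vDash\chi\quad\text{implies}\quad[x,U]\vDash\chi .$$
Literals, constants, conjunctions and disjunctions are immediate. For $B_i\chi'$, every $i$-successor of $[x,U]$ comes from a step. That step maps to an edge of $\mathcal M\otimes\mathcal F(\varphi)$, so the induction hypothesis applies.

For $\hat B_i\chi'$, a witness in $\mathcal M\otimes\mathcal F(\varphi)$ has the form $(v,S(U'))$ by (1). So the node $y=(C_i(x),U',\chi')$ exists and $(\pi(y),S(U'))\vDash\chi'$. There is an $i$-step to $(y,U')$, and $[y,U']\vDash\chi'$ by induction.

Taking $\chi=\psi$ at $(x_0,\emptyset)$ shows that $(\mathcal M',x_0,\varphi')$ is a realization. The bounds follow from $\ln N=O(d(d+\log s))$. ∎

### 6.2 Almost Cubically Many Are Needed

A family of sets is *$k$-cover-free* if no member is contained in the union of at most $k$ others [18, 10]. Füredi [12] proved that such a family on $n$ points has at most $k+\binom nt$ members, where $t=\lceil(n-k)/q\rceil$ and $q=\binom{k+1}2$.

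For a family with $2^k$ members and $k\ge2$, this gives $t\ge1$ and $2^k-k\le(en/t)^t\le(2eq)^t$. So $t=\Omega(k/\log k)$, and
$$n>(t-1)q=\Omega(k^3/\log k).\tag{3}$$
We will force such a family with a scheme of length $O(k)$.

We first build two registers of $k$ bits. For $1\le i\le2k$ and $\varepsilon\in\{0,1\}$, take atoms $u_i$ and flags $f_{i,\varepsilon}$. Put
$$\mathit{Sw}_k=\bigwedge_{i\le2k}\bigwedge_{\varepsilon}\Diamond_{u_i}f_{i,\varepsilon},$$
$$\mathit{one}=\bigwedge_{i\le k}\neg(f_{i,0}\wedge f_{i,1}),\qquad \mathit{one}'=\bigwedge_{i\le k}\neg(f_{k+i,0}\wedge f_{k+i,1}).$$
If $\emptyset\vDash\mathit{Sw}_k$, we can fix moves $v_{i,\varepsilon}$ that satisfy $u_i$, have empty key, and have $D(v_{i,\varepsilon})\vDash f_{i,\varepsilon}$. For $I\in\{0,1\}^k$, put
$$L_I=\bigcup_{i\le k}D(v_{i,I_i}),\qquad L'_I=\bigcup_{i\le k}D(v_{k+i,I_i}).$$
Persistence gives the following.

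> **(R)** If $L\supseteq L_I$ and $L\vDash\mathit{one}$, then $f_{1,1},\dots,f_{k,1}$ spell out $I$ at $L$. If $L\supseteq L'_J$ and $L\vDash\mathit{one}'$, then $f_{k+1,1},\dots,f_{2k,1}$ spell out $J$ at $L$.

The *register star* has stimuli $z_{i,\varepsilon}$. For each of them it has a move labelled $u_i$ with drop $\{z_{i,\varepsilon}\}$ and a marker for $f_{i,\varepsilon}$ with key $\{z_{i,\varepsilon}\}$. It realizes $\langle\Phi\rangle\mathit{Sw}_k$.

Now take atoms $x,y_1,\dots,y_k$ and a flag $\mathit{hit}$. The truth values of $y_1,\dots,y_k$ at a move form its *name*. Put $\mathit{eq}=\bigwedge_{i\le k}(y_i\leftrightarrow f_{k+i,1})$ and define
$$\begin{aligned}
\mathit{Make}&=\Box_{u_1}\cdots\Box_{u_k}\Big(\mathit{one}\wedge\hat B_a\big(r\wedge x\wedge\textstyle\bigwedge_{i\le k}(y_i\leftrightarrow f_{i,1})\big)\Big),\\
\mathit{Test}&=\mathit{one}'\wedge\Box_{x\wedge \mathit{eq}}\mathit{hit}\wedge B_a\big((x\wedge\neg \mathit{eq})\to \mathit{ok}\big)\wedge(\Box_{x\wedge \mathit{ok}})^k\neg \mathit{hit},\\
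\psi_k&=\mathit{Sw}_k\wedge \mathit{Make}\wedge(\Box_{u_1})^2\cdots(\Box_{u_k})^2\,\Box_{u_{k+1}}\cdots\Box_{u_{2k}}\mathit{Test}.
\end{aligned}$$
The comparison $\mathit{eq}$ is written only twice, and the persistent formula $\mathit{ok}$ carries its outcome through the last $k$ moves. So $\psi_k$ has length $O(k)$.

**Lemma 6.2.** The scheme $\langle\Phi\rangle\psi_k$ is realized in a star. In each of its $\mathsf{S5}$ realizations, there is a $k$-cover-free family of $2^k$ subsets of $H_a(w)$.

*Proof.* Take a realization. By $\mathit{Make}$ and (R), for each $I\in\{0,1\}^k$ there is a move $v_I$ that satisfies $x$, has name $I$, and is available at $L_I$. All the $v_I$ are available at
$$L^*=\bigcup_{i\le k}\big(D(v_{i,0})\cup D(v_{i,1})\big).$$

Fix $J$. In the last conjunct of $\psi_k$, choose $v_{i,0}$ and $v_{i,1}$ for each $i\le k$, followed by the moves $v_{k+i,J_i}$. This shows that $L=L^*\cup L'_J$ satisfies $\mathit{Test}$. By (R), $(v_I\mid L)\vDash\mathit{eq}$ iff $I=J$. Hence
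$$L\cup D(v_J)\vDash\mathit{hit}.$$
For $I\ne J$, the move $v_I$ satisfies $\mathit{ok}$ at $L$, and so at every larger state. Therefore, for any $I^1,\dots,I^k$ different from $J$, with repetitions allowed,
$$L\cup D(v_{I^1})\cup\dots\cup D(v_{I^k})\vDash\neg\mathit{hit}.$$
Since $\mathit{hit}$ persists, $D(v_J)\nsubseteq D(v_{I^1})\cup\dots\cup D(v_{I^k})$. So the $2^k$ sets $D(v_I)$ are distinct and form a $k$-cover-free family.

To realize the scheme, extend the register star by adding, for each $I$:

- a stimulus $z_I$, and a move $v_I$ with label $x$, name $I$ and drop $\{z_I\}$;
- for each $i\le k$, a leaf of $v_I$ with key $\{z_{k+i,1-I_i}\}$;
- a marker for $\mathit{hit}$ with key $L'_I\cup\{z_I\}$.

The formula $\mathit{Sw}_k$ still holds. The states reached in $\mathit{Make}$ are the sets $L_I$, where $\mathit{one}$ holds and $v_I$ is a witness.

A state at which $\mathit{Test}$ is required consists of some $L'_J$ and some stimuli $z_{i,\varepsilon}$ with $i\le k$. It satisfies $\mathit{one}'$. Its only $(x\wedge\mathit{eq})$-move is $v_J$, which makes $\mathit{hit}$ true.

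At this state, and after any further $x$-moves, $v_I$ satisfies $\mathit{ok}$ iff $I\ne J$. This gives the third conjunct of $\mathit{Test}$. It also shows that $(x\wedge\mathit{ok})$-moves never add $z_J$. The markers for $\mathit{hit}$ with index $I\ne J$ stay unavailable, because $L'_I$ is not contained in the state. So the last conjunct holds too. ∎

**Theorem 6.3 (Cubic Capacity).** Every pure scheme $\langle\Phi\rangle\psi$ of length $s$ that is realized in $\mathsf{S5}$ is realized in $\mathsf{S5I}$ with $O(s^3)$ stimuli. For every large $s$, there is a two-agent pure scheme $\langle\Phi\rangle\psi$ of length at most $s$ that is realized in $\mathsf{S5I}$ and all of whose $\mathsf{S5}$ realizations satisfy
$$|H_a(w)|=\Omega(s^3/\log s).$$

*Proof.* The first claim is Lemma 6.1 with $d\le s$. The second is Lemma 6.2 with $k=\Theta(s)$, together with (3). ∎

The remaining factor $\log s$ is the classical gap between the bounds for cover-free families. By Lemma 6.2, an upper bound of $o(s^3)$ would give $k$-cover-free families with $2^k$ members on $o(k^3)$ points, improving on the standard random construction.

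## 7 Complexity

**Theorem 7.1.** The classes $\mathsf{S5}$ and $\mathsf{S5I}$ have the same pure laws $[\mathcal F(\Phi)]\psi$. Recognizing these laws is coNEXPTIME-complete, already for two agents.

*Proof.* The first claim follows from Lemma 6.1. That lemma also puts realizability of pure schemes $\langle\Phi\rangle\psi$ in NEXPTIME. We guess a model of exponential size with polynomially many stimuli, compute the update by Lemma 2.2, and evaluate $\psi$.

For hardness we use the following NEXPTIME-complete problem [9]. Given a tile system, a tile $t_0$ and a number $m$ in unary, decide whether the $2^m\times2^m$ square has a tiling with $t_0$ at the origin.

Put $k=2m$ and identify grid points with strings in $\{0,1\}^k$. Take flags $c_t,c'_t$ for $t\in T$. Let $\theta_{t,t'}$ be a Boolean combination of the flags $f_{i,1}$ saying the following of the points $I,J$ in the two registers:

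- if $I=J$, then $t=t'$;
- if $I$ is the origin, then $t=t_0$;
- if $J$ is the right neighbour of $I$, then $(t,t')\in\mathit{Hor}$;
- if $J$ is the upper neighbour of $I$, then $(t,t')\in\mathit{Ver}$.

Equality and successor of binary numbers have formulas of polynomial length, and hence so does $\theta_{t,t'}$. Let $\psi$ be the conjunction of $\mathit{Sw}_k$ and the three formulas
$$\Box_{u_1}\cdots\Box_{u_k}\bigvee_tc_t,\qquad\Box_{u_{k+1}}\cdots\Box_{u_{2k}}\bigvee_tc'_t,$$
$$\Box_{u_1}\cdots\Box_{u_{2k}}\Big(\mathit{one}\wedge\mathit{one}'\wedge\bigwedge_{t,t'}\big((c_t\wedge c'_{t'})\to\theta_{t,t'}\big)\Big).$$

Given a realization of $\langle\Phi\rangle\psi$, choose tiles with $L_I\vDash c_{\tau(I)}$ and $L'_J\vDash c'_{\tau'(J)}$. Both flags persist to $L_I\cup L'_J$, where by (R) the registers hold $I$ and $J$. So $\theta_{\tau(I),\tau'(J)}$ is true of every pair $I,J$. It follows that $\tau=\tau'$ and that $\tau$ is a tiling as required.

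Conversely, given a tiling $\tau$, add to the register star, for each $I$, a marker for $c_{\tau(I)}$ with key $L_I$ and a marker for $c'_{\tau(I)}$ with key $L'_I$. At $L_I\cup L'_J$, the only true tile flags are $c_{\tau(I)}$ and $c'_{\tau(J)}$. So this star realizes $\langle\Phi\rangle\psi$. ∎

The last star has only $4k$ stimuli. Hence satisfiability on $\mathsf{S5}$ is NEXPTIME-hard already for concrete formulas $\neg[\mathcal F(\varphi)]\neg\psi$, when the event model is specified by writing $\varphi$. Static multi-agent S5 is in PSPACE [15]. Unless PSPACE equals NEXPTIME, the reduction axioms therefore cannot be replaced by a polynomial-time translation into static formulas, even one that only preserves S5 satisfiability.

## 8 Related and Future Work

The closest earlier work is [2], which introduces the event models and proposes a bound on attention capacity. Belardinelli, Bolander and Watzl [3] give smaller, edge-conditioned event models and extend attention to arbitrary formulas. Both papers axiomatize concrete revelations. We know of no published bounds for the laws common to all revelations. Belardinelli and Rendsvig [4] prove undecidability for planning with attention budgets, where the number of actions is unbounded.

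Schematic validity was studied for public announcement logic by Holliday, Hoshi and Icard [16], who obtained decidability results. Quantifying over announcements inside formulas is known to lead to undecidability [11]. Theorem 5.2 needs only one outermost quantifier, ranging over conjunctions of literals, and one update. Aucher and Schwarzentruber [1] proved NEXPTIME-completeness of satisfiability for DEL with arbitrary event models and union. Theorem 7.1 uses a single attention update.

Several ingredients of our proofs are classical. Describing a grid with three quantifiers goes back to Kahr, Moore and Wang [17]. Checking a function by comparing two independent copies is familiar from games of incomplete information [19]. The contrast between Sections 5 and 6 resembles that between constant and expanding domains in products of modal logics [13]. What is specific to attention is that lost stimuli provide the commuting coordinates, and that keeping them apart is a coding problem.

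Several questions remain open. We have not settled whether the laws of $\mathsf{S5}$ are decidable without attention introspection and without the abbreviation $\mathsf h_a$. Our upper bounds do not cover attention atoms in schemes or several revelation letters, and we have not treated the default event models of [2]. Finally, the logarithmic gap in Theorem 6.3 remains.
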